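# A Short Proof of Symmetric Tensor Rank Detection via Koszul–Young Flattenings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the rank detection theorem of Luo and Wein [LW]: for $p\ge 1$ and $n>2p+1$, their flattening of a sum of $r\le(2-\frac1{p+1})n-(6p+2)$ generic terms $a\otimes a\otimes a$, $a\in\mathbb{R}^n$, has rank $r\binom{2p}{p}$. The proof evaluates the flattening at one explicit tensor, where the rank can be read off from a single identity.

## 1 Introduction

In [LW], Luo and Wein showed how to find the number of terms in

$$T=\sum_{\ell=1}^r a^{(\ell)}\otimes a^{(\ell)}\otimes a^{(\ell)},\qquad a^{(1)},\dots,a^{(r)}\in\mathbb{R}^n \text{ generic},$$

from the rank of a Koszul–Young flattening, for $r$ up to nearly $2n$ when $n$ is large. Here *generic* means outside the zero set of some nonzero polynomial in the entries of the $a^{(\ell)}$. Their proof adapts the non-symmetric one of Kothari, Moitra, and Wein [KMW24]. It factors the flattening of each term by a diagonal rescaling, pads $r$ to a multiple of $2p+1$, and reduces a square submatrix to its diagonal blocks. The main step, isolating a monomial in the determinant of a block, is then imported from [KMW24].

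This note proves the same theorem without any of these four steps. We color the terms cyclically with $2p+1$ colors and let each $a^{(\ell)}$ begin with the coordinate vector of its color. The flattening is then, by its definition, a sum of $r\binom{2p}{p}$ rank-one matrices. Each block row and block column meets only $p+1$ colors, and this makes the left factors independent and the right factors independent. The rescaling in [LW] divides by the first $2p+1$ coordinates, so it is undefined at the point we use.

The closest earlier argument is due to Lovitz [Lov26, Lemma 3.1], in work on explicit border rank bounds. He shows that the flattening of $\sum_{i=1}^{2p+1}e_i\otimes b_i\otimes c_i$ is invertible when the $b_i$ and the $c_i$ are in general position in dimension $p+1$, and he applies this to Vandermonde vectors. The observation that coordinate vectors leave only $p+1$ terms in each block is therefore already in his proof. Invertibility in that format was shown earlier by Landsberg [Lan15] using Toeplitz matrices (see [DM16, Proposition 4.6]).

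Those results treat one block. To deduce the theorem from them, one would still pad $r$, form a direct sum of blocks, and justify deleting the surplus terms. What we add is to let colors repeat and to replace the kernel computation by the expansion (4) below. This gives the exact rank whether or not the matrix is invertible, so the general case is handled at once, with no special case to prove first and no reduction to it.

## 2 Rank Detection

We recall the flattening of [LW]. Fix $p\ge1$ and $q=2p+1<n$. Throughout, $S$ and $U$ range over the subsets of $[q]$ of sizes $p$ and $p+1$, respectively, and $\sigma(U,i):=(-1)^{|\{u\in U\,:\,u<i\}|}$. For an $n\times n\times n$ tensor $T$, the matrix $M=M(T;p)$ has rows $(S,j)$ and columns $(U,k)$, where $j,k\in[n-q]$, and

$$M_{Sj,Uk}:=\sum_{i=1}^q \mathbb{1}_{U=S\sqcup\{i\}}\cdot\sigma(U,i)\cdot T_{i,\,j+q,\,k+q}.\tag{1}$$

Write $a=(\widehat a,\tilde a)\in\mathbb{R}^q\times\mathbb{R}^{n-q}$. The $(i,j+q,k+q)$ entry of $a\otimes a\otimes a$ is $\widehat a_i\tilde a_j\tilde a_k$. So for $T=\sum_\ell a^{(\ell)}\otimes a^{(\ell)}\otimes a^{(\ell)}$, definition (1) reads

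$$M=\sum_{\ell=1}^r A(\widehat a^{(\ell)})\otimes\big(\tilde a^{(\ell)}\tilde a^{(\ell)\top}\big),\qquad A(x)_{SU}:=\sum_{i=1}^q\mathbb{1}_{U=S\sqcup\{i\}}\cdot\sigma(U,i)\cdot x_i.\tag{2}$$

The next bound is standard and goes back to Landsberg and Ottaviani [LO13]. We include its usual proof.

**Lemma 2.1.** *For every $x\in\mathbb{R}^q$, $\operatorname{rank}A(x)\le\binom{q-1}{p}$.*

*Proof.* In the standard bases, $A(x)^\top$ is the map $\omega\mapsto x\wedge\omega$ from $\Lambda^p\mathbb{R}^q$ to $\Lambda^{p+1}\mathbb{R}^q$, since $\sigma(U,i)$ is the sign of moving $e_i$ from the front to its place in $U$. We may assume $x\ne0$ and extend it to a basis $x,f_1,\dots,f_{q-1}$. The image is then spanned by the $\binom{q-1}{p}$ vectors $x\wedge f_{j_1}\wedge\dots\wedge f_{j_p}$ with $j_1<\dots<j_p$. $\square$

## 3 Main results

**Theorem 3.1** (Symmetric Tensor Rank Detection [LW])**.** *Let $p\ge1$ and $q=2p+1<n$, and suppose*

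$$r\le\Big(2-\frac1{p+1}\Big)n-(6p+2).$$

*For generic $a^{(1)},\dots,a^{(r)}\in\mathbb{R}^n$, the tensor $T=\sum_{\ell=1}^r a^{(\ell)}\otimes a^{(\ell)}\otimes a^{(\ell)}$ satisfies $\operatorname{rank}M(T;p)=r\binom{q-1}{p}$.*

The coefficient $2-\frac1{p+1}=\frac q{p+1}$ has a direct meaning in the proof. It is the total number of colors divided by the number that meet one block row or block column.

*Proof.* Put $R=r\binom{q-1}{p}$. By (2) and Lemma 2.1, $\operatorname{rank}M\le R$ for every choice of the $a^{(\ell)}$. It suffices to find one choice with rank $R$, because some $R\times R$ minor of $M$ is then a nonzero polynomial in the entries of the $a^{(\ell)}$.

Give each $\ell\in[r]$ the *color* $i_\ell\in[q]$ with $i_\ell\equiv\ell\pmod q$, and choose

$$\widehat a^{(\ell)}=e_{i_\ell},\qquad \tilde a^{(\ell)}=v_\ell:=(1,\ell,\ell^2,\dots,\ell^{\,n-q-1})^\top.$$

The hypothesis says $r\le\frac{qn}{p+1}-3q+1$, so each color is used at most $\lceil r/q\rceil\le\frac{r+q-1}{q}\le\frac n{p+1}-2$ times. Any $p+1$ colors thus account for at most $n-2(p+1)<n-q$ indices. Since Vandermonde matrices with distinct nodes are invertible,

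$$\text{the } v_\ell \text{ with colors in any given set of } p+1 \text{ colors are linearly independent.}\tag{3}$$

Let $e_S$ and $e_U$ denote the coordinate vectors indexed by subsets. By definition, $A(e_i)=\sum_{U\ni i}\pm\, e_{U\setminus\{i\}}e_U^\top$. Hence (2) becomes

$$M=\sum_{\ell=1}^r\ \sum_{U\ni i_\ell}\pm\,\big(e_{U\setminus\{i_\ell\}}\otimes v_\ell\big)\big(e_U\otimes v_\ell\big)^\top,\tag{4}$$

a sum of exactly $R$ rank-one matrices.

The right factors are the vectors $e_U\otimes v_\ell$ with $i_\ell\in U$. Those with different $U$ have disjoint supports. Those with the same $U$ are independent by (3), as $U$ contains $p+1$ colors. So the right factors are linearly independent.

The left factors are the vectors $e_S\otimes v_\ell$ with $i_\ell\notin S$, each occurring once. They are independent for the same reason, as $[q]\setminus S$ also contains $p+1$ colors.

Absorbing the signs into the left factors, we have $M=XY^\top$, where $X$ and $Y$ each consist of $R$ independent columns. Then $Y^\top$ is surjective and $X$ is injective, so $\operatorname{rank}M=R$. $\square$

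The same identity has two further consequences, neither of which is needed above.

**Remark 3.2** (A wider range)**.** The bound on $r$ was used only to get (3). Write $n-q=(p+1)m+s$ with $0\le s\le p$. Any $p+1$ colors account for $(p+1)m$ of the first $qm$ indices, and hence for at most $n-q$ of the first $qm+s$. So the conclusion of Theorem 3.1 holds for all $r\le qm+s$. Since

$$qm+s=\frac{q(n-q)-ps}{p+1}\ge\frac{qn-q^2-p^2}{p+1}\ge\frac{qn}{p+1}-5p,$$

the constant $6p+2$ may be replaced by $5p$.

**Remark 3.3** (Non-symmetric tensors)**.** For an $n_1\times n_2\times n_3$ tensor and any $0\le p<q\le n_1$, the flattening of [KMW24] is (1) with $T_{ijk}$ in place of $T_{i,j+q,k+q}$, where now $j\in[n_2]$ and $k\in[n_3]$. Lemma 2.1 did not use $q=2p+1$. Take the $\ell$-th term to be $e_{i_\ell}\otimes(1,\ell,\dots,\ell^{n_2-1})\otimes(1,\ell,\dots,\ell^{n_3-1})$. In (4), a block row now meets $q-p$ colors and a block column meets $p+1$. So the flattening of a sum of $r$ generic terms $a\otimes b\otimes c$ has rank $r\binom{q-1}{p}$ whenever

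$$(q-p)\lceil r/q\rceil\le n_2\qquad\text{and}\qquad(p+1)\lceil r/q\rceil\le n_3.$$
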